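# WEAK SHARP MINIMA IN MULTICRITERIA MIXED-INTEGER LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Yang proved that a nonempty weakly efficient set of a multicriteria linear program is a set of weak sharp minima for the gap function and for the natural residual. We show that both global bounds survive when $p$ of the variables are required to be integers, provided that the matrices are rational, or $p\le1$, or the integer variables are bounded. For integer data with $m$ criteria and subdeterminants at most $\Delta$, the constant can be taken to be $m\Delta$ if $p=0$ and $3p\,m^{m/2+3}\Delta^{m+2}$ if $p\ge1$. The first value is optimal for the gap function, and the exponent $m+2$ is optimal for both functions. For a bicriteria problem with two integer variables and an irrational parameter, the bounds hold exactly when the parameter is badly approximable.

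**Key words.** multicriteria mixed-integer optimization, weak sharp minima, gap function, subdeterminants, proximity

**AMS subject classifications.** 90C29, 90C31, 90C11

## 1. Introduction.

We study the multicriteria mixed-integer linear program

$$(\mathcal P)\qquad \begin{array}{ll}\min & Cx\\ \text{s.t.} & x\in X=\{x\in M \mid Ax\ge b\},\end{array}$$

where $M=\mathbb Z^p\times\mathbb R^{n-p}$, the matrix $C$ has rows $c_1,\dots,c_m$, and $A$ has rows $a_1,\dots,a_l$. A point $y\in X$ is weakly efficient if no $x\in X$ satisfies $Cx<Cy$ in every component. The set of these points is written $E_w$.

Two functions measure the failure of weak efficiency at $y\in X$. One is the natural residual $\operatorname{dist}(Cy\mid CE_w)$. The other is the gap function of Goh and Yang [5],

$$g(y)=\sup_{x\in X}\ \min_{1\le i\le m}(c_iy-c_ix).$$

If $\phi$ is either function, $E_w$ is called a set of weak sharp minima for $\phi$, with constant $\gamma$, when

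$$\operatorname{dist}(y\mid E_w)\le\gamma\,\phi(y)\qquad\forall y\in X.$$

For the scalar theory, see [1]. Deng and Yang [3, Thms. 2.2 and 2.5] established the property for both functions when $p=0$. Zheng and Yang [15] obtained global weak sharp minima for cone-convex piecewise linear problems. They also showed that without convexity the global property can fail, although it holds on bounded sets for polyhedral ordering cones. Further piecewise linear results appear in [8, 14, 16]. Error bounds for merit functions over convex feasible sets are studied in [6, 11], and Hölder bounds for semialgebraic problems in [9].

When its integer variables are unbounded, $X$ has infinitely many components, so it is not convex, not semialgebraic, and not a finite union of polyhedra. Proximity theorems and error bounds for mixed-integer programs [2, 12, 13] do treat such sets, but with one objective. Their solution sets are described by a single mixed-integer system in $x$, whereas $E_w$ is what remains of $X$ after the regions dominated by all integer assignments are removed.

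We prove three things. Theorem 2.4 extends both theorems of [3] to $(\mathcal P)$, under a condition that is automatic for rational matrices and for $p\le1$. Theorems 2.5 and 2.6 determine the worst-case growth of the constant for integer data: it is of order $\Delta^{m+2}$ in the largest subdeterminant $\Delta$, although it is at most linear in $\Delta$ when the variables are all continuous or all integer. A final example shows that some arithmetic condition is needed once $p=2$. For bounded $X$, the existence of a constant is close to the results of [15, 16]. We know of no earlier treatment of the unbounded case or of the size of the constant.

Unmarked norms and distances are those of $l_\infty$, and $e$ is a vector of ones. We write $[1,m]=\{1,\dots,m\}$, and $A_S$, $C_J$ for the submatrices with rows in $S$, $J$. Integer and continuous parts are indicated by $x=(x^Z,x^R)$, $A=(A^Z,A^R)$, and $C=(C^Z,C^R)$. The *slice* of $z\in\mathbb Z^p$ is $X_z=\{x\in X\mid x^Z=z\}$, and $s(y)=Ay-b$ is the slack vector. When $A$ and $C$ are integer, $\Delta\ge1$ bounds the absolute values of all subdeterminants of $\binom{A}{C}$.

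## 2. Weak sharp minima.

The proofs separate two ranges of $g(y)$. A large gap is handled by a proximity argument. For a small gap, we find a weakly efficient point in the slice of $y$ itself. Three known facts will be used. The first is due to Hoffman [7], with the constant from [2, Thm. 5]. The second is a standard consequence of Cramer's rule, and the third is [12, Lem. 1].

**THEOREM 2.1** (see [2, 7, 12]).

(a) *For each real matrix $B$ there is an $H$ such that $\operatorname{dist}(x\mid\{w\mid Bw\le\beta\})\le H\|(Bx-\beta)_+\|$ for all $x$, whenever $Bw\le\beta$ is solvable. If $B$ is integer, with $k$ columns and subdeterminants of absolute value at most $D\ge1$, one may take $H=kD$.*

(b) *For such an integer $B$, consider a cone obtained by requiring each entry of $r$ and of $Br$ to be nonnegative, nonpositive, or zero. It is generated by its finitely many extreme rays, and each of them contains a nonzero integer vector of norm at most $D$.*

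(c) *Let $p\ge1$, let $u^1,\dots,u^q\in\mathbb Z^p$, and let $\mu_k\ge0$ satisfy $\sum_k\mu_k\ge p$. Then there are $\mu_k'\in[0,\mu_k]$, not all zero, with $\sum_k\mu'_ku^k\in\mathbb Z^p$.*

Assume that $E_w\neq\emptyset$. On $X$, the function $g$ is nonnegative, vanishes exactly on $E_w$, and satisfies $g(y)\le g(\tilde y)+\|Cy-C\tilde y\|$. Hence

$$g(y)\le\operatorname{dist}(Cy\mid CE_w)<\infty\qquad\forall y\in X.\tag{1}$$

Any constant valid for $g$ is therefore valid for the natural residual.

We also need a dual formula on each slice, of the kind familiar from mixed-integer value functions (see, e.g., [4]). For $X_z\ne\emptyset$, put $g_z(y)=\sup_{x\in X_z}\min_i(c_iy-c_ix)$, so that $g=\sup_zg_z$. Take a finite set of generators of the cone

$$\{(u,\nu)\in\mathbb R^l_+\times\mathbb R^m_+\mid u^TA^R=\nu^TC^R\},$$

and let $G$ consist of those with $\nu\ne0$. Linear programming duality gives, for $y\in X$,

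$$g_z(y)=\min_{(u,\nu)\in G}\ \frac{\nu^TCy-\nu^TC^Zz-u^T(b-A^Zz)}{\|\nu\|_1}.\tag{2}$$

The generators with $\nu=0$ can be omitted because $X_z\neq\emptyset$ makes their contribution to the dual objective nonnegative.

### 2.1. Weak sharp minima for real data.

Call a subspace $L\subset\mathbb R^n$ *$M$-spanned* if it is the linear span of $L\cap M$. Set $L(S,J)=\{r\mid A_Sr=0,\ C_Jr=0\}$. Our condition on the data is the following.

**(R)** *For all $S\subset[1,l]$ and $J\subset[1,m]$, either $L(S,J)$ is $M$-spanned, or $J\ne\emptyset$ and some $r$ satisfies $A_Sr=0$, $C_Jr<0$.*

It does not involve $b$, and it holds in each of these cases:

* $p\le1$, since every vector then has a positive multiple in $M$.
* $A$ and $C$ are rational.
* $A$ is rational and the restriction of each $C_J$ to each $\ker A_S$ is injective or surjective. For given $A$, this covers all real $C$ outside a proper algebraic subset.

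The next proposition adapts the cone decomposition of Cook, Gerards, Schrijver, and Tardos [2]. The use of Theorem 2.1(c) to replace $n$ by $p$ follows Paat, Weismantel, and Weltge [12].

**PROPOSITION 2.2.** *Let $E_w\ne\emptyset$.*

(a) *If* (R) *holds, or if $x^Z$ is bounded on $X$, there is a $\kappa>0$ such that, for every $y\in X$, the supremum defining $g(y)$ is attained at some $x\in E_w$ with $\|x-y\|\le\kappa(1+g(y))$.*

(b) *If $A$ and $C$ are integer, it is attained at some $x\in E_w$ with $\|x-y\|\le m\Delta(p+g(y))$.*

*Proof.* Let $x\in X$ have $t:=\min_i(c_iy-c_ix)\ge0$, and note that $t\le g(y)$. It suffices to find $\tilde x\in X$ within the stated distance of $y$ such that $C\tilde x+te\le Cy$. The supremum is then attained in that ball by compactness. A maximizer is weakly efficient, since a strictly better point would give a larger value.

If $x^Z$ is bounded on $X$, apply Theorem 2.1(a) to the system

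$$\tilde x^Z=x^Z,\qquad A\tilde x\ge b,\qquad C\tilde x\le Cy-te.$$

It is solved by $x$, and its residual at $y$ is at most $\max\{t,\|x^Z-y^Z\|\}$. This settles that case.

For the other cases, choose $\sigma\in\{\pm1\}^l$ with $\sigma_ia_i(x-y)\ge0$ for all $i$. Then $(x-y,t)$ lies in the polyhedral cone

$$K_\sigma=\{(r,t')\mid \sigma_ia_ir\ge0\ \ \forall i,\quad Cr+t'e\le0,\quad t'\ge0\}.$$

Consider a decomposition $(x-y,t)=\sum_k\lambda_k(r^k,t_k)$ with $\lambda_k\ge0$ and $(r^k,t_k)\in K_\sigma$. If $0\le\mu_k\le\lambda_k$, the point $\tilde x=y+\sum_k\mu_kr^k$ satisfies $A\tilde x\ge b$, because each $a_i\tilde x$ lies between $a_iy$ and $a_ix$. Call $\mu$ *admissible* if, in addition,

$$\mu_k=\lambda_k\ \text{ whenever }t_k>0,\qquad \sum_k(\lambda_k-\mu_k)r^k\in M.$$

For admissible $\mu$ we have $\tilde x\in X$ and $C\tilde x+te\le Cy$.

(a) Assume (R). In an $M$-spanned subspace $L$, the rational combinations of vectors of $L\cap M$ are dense, and each has a positive multiple in $M$. Thus every point of a relatively open convex cone $O\subset L$ is a nonnegative combination of finitely many points of $O\cap M$.

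Fix finitely many generators for each $K_\sigma$. For a generator $(r,0)$, let $S$ and $J$ index the zero entries of $Ar$ and $Cr$. If $L(S,J)$ is $M$-spanned, apply the preceding remark to

$$O=\{r'\mid \operatorname{sign}Ar'=\operatorname{sign}Ar,\ \operatorname{sign}Cr'=\operatorname{sign}Cr\}.$$

This replaces $(r,0)$ by finitely many generators $(r',0)\in K_\sigma$ with $r'\in M$.

If $L(S,J)$ is not $M$-spanned, (R) provides $r''$ with $A_Sr''=0$ and $C_Jr''<0$. The cone

$$\{r'\mid \operatorname{sign}Ar'=\operatorname{sign}Ar,\ Cr'<0\}$$

then contains $r+\varepsilon r''$ for small $\varepsilon>0$. It is relatively open in $L(S,\emptyset)$, which is $M$-spanned by (R). So it contains some $\hat r\in M$ with $C\hat r\le-e$. Fix $c>0$ with $c|a_i\hat r|\le|a_ir|$ for all $i$.

Now decompose $(x-y,t)$ with these generators. There are three kinds of terms.

* If $t_k>0$, put $\mu_k=\lambda_k$. This is at most $g(y)/t_k$.
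* If $t_k=0$ and $r^k\in M$, put $\mu_k=\lambda_k-\lfloor\lambda_k\rfloor<1$.
* Otherwise put $\mu_k=\lambda_k$, and let $\hat r,c$ be associated with $r^k$ as above. Since $A(y+\lambda_kr^k)\ge b$, we have $y+\lfloor c\lambda_k\rfloor\hat r\in X$. Hence $g(y)\ge\lfloor c\lambda_k\rfloor$, and $\mu_k\le(1+g(y))/c$.

This $\mu$ is admissible. The generators come from a finite list independent of $x$ and $y$, so (a) follows.

(b) Expansion along the last column shows that the subdeterminants of $\left(\begin{smallmatrix}A&0\\C&e\end{smallmatrix}\right)$ are at most $m\Delta$ in absolute value. Intersect $K_\sigma$ with an orthant containing $(x-y,t)$. By Theorem 2.1(b), the $(r^k,t_k)$ can be taken integer and of norm at most $m\Delta$. In particular, $\sum_{t_k>0}\lambda_k\le t$.

The admissible vectors form a compact set containing $\lambda$. Choose one that minimizes $\sum_k\mu_k$. If $p=0$, then $\sum_{t_k=0}\mu_k=0$. If $p\ge1$, this sum is less than $p$, for otherwise Theorem 2.1(c), applied to the vectors $(r^k)^Z$ with $t_k=0$, would give a smaller admissible vector. Therefore $\|\tilde x-y\|\le m\Delta(p+t)$. ∎

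For small gaps, we need to know that certain systems which are almost solvable on a slice are exactly solvable there, with a tolerance common to all slices.

**PROPOSITION 2.3.** *Assume that* (R) *holds or that $x^Z$ is bounded on $X$. Let $U$ be a nonnegative matrix with $l$ columns, and let $\beta$ be a vector. There are $\eta_0,H>0$ with the following property. If $y\in X$, $0\le\eta\le\eta_0$, and $Us(y)\le\beta+\eta e$, then some $\tilde y$ in the slice of $y$ satisfies $Us(\tilde y)\le\beta$ and $\|\tilde y-y\|\le H\eta$.*

*Proof.* By Theorem 2.1(a), it suffices to show that, for small $\eta_0\le1$, the system

$$s(y)+A^Rh\ge0,\qquad U(s(y)+A^Rh)\le\beta\tag{3}$$

has a solution $h$. Fix finitely many generators of the cone $\{(v,w)\ge0\mid(w^TU-v^T)A^R=0\}$. If (3) is unsolvable, Farkas' lemma shows that one of them has

$$\theta(y):=w^T(Us(y)-\beta)-v^Ts(y)>0.$$

For such a generator, let $Y=\{y\in X\mid Us(y)\le\beta+e,\ \theta(y)>0\}$. We claim that $\theta$ takes finitely many values on $Y$. The affine function $\theta$ does not depend on $y^R$, so the claim is clear if $x^Z$ is bounded on $X$.

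Under (R), let $S$ be the union of the supports of $v$ and $U^Tw$. On $Y$,

$$0\le w^TUs(y)\le w^T(\beta+e),\qquad 0\le v^Ts(y)\le w^Te.$$

Since $s(y)$, $v$, and $U^Tw$ are nonnegative, $A_Sy$ is bounded on $Y$. So is the component of $y$ orthogonal to $\ker A_S$. The subspace $\ker A_S=L(S,\emptyset)$ has a basis in $M$. Subtracting from $y$ a suitable integer combination of this basis gives a point $\hat y\in M$, in a fixed bounded set, with $A_S\hat y=A_Sy$. Then $\theta(y)=\theta(\hat y)$, and there are only finitely many possibilities for $\hat y^Z$. This proves the claim.

Thus $\theta$ has a positive lower bound on $Y$. On the other hand, $Us(y)\le\beta+\eta e$ implies $\theta(y)\le\eta\,w^Te$. For small $\eta_0$ this excludes every generator, and (3) is solvable. ∎

We can now extend the two theorems of [3], which are the case $p=0$.

**THEOREM 2.4.** *Let $E_w\ne\emptyset$. Assume that* (R) *holds or that $x^Z$ is bounded on $X$. Then $E_w$ is a set of weak sharp minima both for $g$ and for the natural residual.*

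*Proof.* By (1), it is enough to consider $g$. Take $\kappa$ from Proposition 2.2(a). For $y\in X$, let

$$T(y)=\{d\in\mathbb Z^p\mid \|d\|\le2\kappa,\ X_{y^Z+d}\ne\emptyset\}.$$

For each $d\in T(y)$, choose $(u_d,\nu_d)\in G$ attaining the minimum in (2) with $z=y^Z+d$. Since $u_d^TA^R=\nu_d^TC^R$, formula (2) shows that every $\tilde y$ in the slice of $y$ satisfies

$$g_{y^Z+d}(\tilde y)\le\frac{u_d^Ts(\tilde y)-(\nu_d^TC^Z-u_d^TA^Z)d}{\|\nu_d\|_1},\tag{4}$$

with equality at $\tilde y=y$. Write the vector of right-hand sides as $Us(\tilde y)-\beta$. Then $U\ge0$ and $Us(y)\le\beta+g(y)e$.

Only finitely many pairs $(U,\beta)$ arise as $y$ ranges over $X$, so Proposition 2.3 applies to all of them with common constants $\eta_0$ and $H$. Decrease $\eta_0$ so that $(1+\|C\|H)\eta_0\le1$.

Suppose that $g(y)\le\eta_0$. We obtain $\tilde y$ in the slice of $y$ with $\|\tilde y-y\|\le Hg(y)$ and, by (4), $g_{y^Z+d}(\tilde y)\le0$ for all $d\in T(y)$. Also,

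$$g(\tilde y)\le g(y)+\|C\|Hg(y)\le1.$$

By Proposition 2.2(a), the supremum defining $g(\tilde y)$ is attained in one of the slices $X_{y^Z+d}$ with $d\in T(y)$. Hence $g(\tilde y)=0$, and $\operatorname{dist}(y\mid E_w)\le Hg(y)$.

If $g(y)>\eta_0$, the same proposition gives $\operatorname{dist}(y\mid E_w)\le\kappa(1+\eta_0^{-1})g(y)$. ∎

*Note.* The relation between the two functions was left open in [3]. By the elementary inequality (1), they are equivalent whenever $g$ has a weak sharp constant $\gamma$, since then $g(y)\le\operatorname{dist}(Cy\mid CE_w)\le\gamma\|C\|g(y)$.

### 2.2. Weak sharp minima for integer data.

For integer data, the small-gap argument can be carried out in the criterion space $\mathbb R^m$. This gives constants that do not depend on the number of constraints, the number of continuous variables, or the size of $b$.

**THEOREM 2.5.** *Let $A$ and $C$ be integer and $E_w\ne\emptyset$. Then $E_w$ is a set of weak sharp minima for both functions, with the following constants:*

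(a) *$\gamma=m\Delta$ if $p=0$;*

(b) *$\gamma=(n+1)m\Delta$ if $p=n$;*

(c) *$\gamma=3p\,m^{m/2+3}\Delta^{m+2}$ if $p\ge1$ and $b$ is integer.*

*Proof.* Proposition 2.2(b) gives

$$\operatorname{dist}(y\mid E_w)\le m\Delta(p+g(y))\qquad\forall y\in X.\tag{5}$$

This proves (a). It also proves (b), because $g$ is integer-valued when $p=n$.

For (c), fix $y\in X$ and put $z_0=y^Z$, $v=Cy$, and $\eta=m\Delta g(y)$. Call an inequality $\nu^Tw\le\beta$ in $w\in\mathbb R^m$ *elementary* if $\nu$ and $\beta$ are integer and $\|\nu\|\le\Delta$. We collect two families of such inequalities.

By Theorem 2.1(b), $G$ may be chosen to consist of integer vectors of norm at most $\Delta$. For every nonempty slice $X_z$, a minimizer $(u,\nu)$ in (2) gives the elementary inequality

$$\nu^Tw\le\nu^TC^Zz+u^T(b-A^Zz).\tag{6}$$

The point $v$ violates it by at most $\|\nu\|_1g(y)\le\eta$. If $\tilde y\in X$ and $C\tilde y$ satisfies (6), then $g_z(\tilde y)\le0$.

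By Farkas' lemma, $w\in CX_{z_0}$ if and only if

$$\nu^Tw\le\nu^TC^Zz_0-u^T(b-A^Zz_0)\tag{7}$$

for all $u\ge0$ and $\nu\in\mathbb R^m$ with $u^TA^R+\nu^TC^R=0$. Splitting this cone according to the signs of $\nu$ and using Theorem 2.1(b), we see that finitely many elementary inequalities (7) suffice. They hold at $v$.

The inequalities just selected in (6) and (7) have only finitely many normals $\nu$. For each normal, the right-hand sides are integers bounded below by $\nu^Tv-\eta$, so we may keep only the smallest. This gives an equivalent finite integer system $Bw\le\beta$, with $Bv\le\beta+\eta e$. By Hadamard's inequality, the subdeterminants of $B$ are at most

$$D=m^{m/2}\Delta^m$$

in absolute value.

*Case 1: the system is unsolvable.* Some extreme ray of $\{\lambda\ge0\mid B^T\lambda=0\}$ has $\lambda^T\beta<0$. Such a $\lambda$ has at most $m+1$ nonzero entries, and by Theorem 2.1(b) it can be taken integer with $\|\lambda\|\le D$. Hence

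$$1\le-\lambda^T\beta=\lambda^T(Bv-\beta)\le(m+1)D\eta=m(m+1)D\Delta\,g(y).$$

Combining this with (5) yields

$$\operatorname{dist}(y\mid E_w)\le m\Delta\big(1+p\,m(m+1)D\Delta\big)g(y)\le3p\,m^3D\Delta^2g(y).$$

*Case 2: the system is solvable.* By Theorem 2.1(a), it has a solution $w$ with $\|w-v\|\le mD\eta$. By (7), $w=Cx$ for some $x\in X_{z_0}$.

Apply Theorem 2.1(b) to the cone of vectors $r$ for which $r$, $A^Rr$, and $C^Rr$ lie in fixed orthants containing the corresponding vectors for $x^R-y^R$. We get $x^R-y^R=\sum_k\lambda_kr^k$, where $\lambda_k\ge0$ and the $r^k$ are integer vectors in this cone of norm at most $\Delta$. Let

$$I=\{k\mid C^Rr^k\ne0\},\qquad \tilde y=\Big(z_0,\ y^R+\sum_{k\in I}\lambda_kr^k\Big).$$

Each $a_i\tilde y$ lies between $a_iy$ and $a_ix$, so $\tilde y\in X$. Moreover $C\tilde y=w$, so $\tilde y\in E_w$ by (6). For $k\in I$, the $C^Rr^k$ are nonzero integer vectors in a common orthant. Therefore

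$$\sum_{k\in I}\lambda_k\le\sum_{k\in I}\lambda_k\|C^Rr^k\|_1=\|w-v\|_1\le m^2D\eta.$$

It follows that $\|\tilde y-y\|\le m^3D\Delta^2g(y)$, which completes the proof. ∎

The jump from $\Delta$ to $\Delta^{m+2}$ cannot be avoided, even for the larger of the two functions.

**THEOREM 2.6.** *Let $m\ge1$.*

(a) *For every integer $\Delta\ge1$, there is a problem with integer data, $p=0$, and subdeterminants at most $\Delta$ whose least constant for $g$ is $m\Delta$.*

(b) *There is a $\tau_m>0$ such that, for all sufficiently large $\Delta$, some problem with integer data, $p=m+2$, $n=2m+4$, and subdeterminants at most $\Delta$ has $E_w\neq\emptyset$ and a point $y\in X\setminus E_w$ with*

$$\operatorname{dist}(y\mid E_w)\ge \tau_m\Delta^{m+2}\operatorname{dist}(Cy\mid CE_w)\ge \tau_m\Delta^{m+2}g(y).$$

*Proof.* (a) Minimize $(x_1,x_2-x_1,\dots,x_m-x_{m-1})$ subject to $x_m\ge0$ and $x_{m+1}=\Delta x_m$. Without the equation, the matrix is totally unimodular. A nonzero subdeterminant uses at most one of the two rows expressing the equation, and it is at most $\Delta$ in absolute value.

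Summing the criteria gives $g(y)\le y_m/m$, and the feasible point with $x_i=y_i-iy_m/m$ for $i\le m$ gives equality. Thus $E_w=\{x\mid x_m=x_{m+1}=0\}$ and $\operatorname{dist}(y\mid E_w)=\Delta y_m=m\Delta g(y)$.

(b) We arrange for $m$ slices together to dominate a distant slice by a margin that is an $m$th finite difference. Let $N\ge2^{m+3}$ be an integer, and put

$$k_i=(-1)^{i+1}\binom mi,\qquad v_i^*=\frac{k_i}{N+i}\qquad(i\in[1,m]).$$

Then $\|v^*\|\le1/8$, and a partial fraction expansion gives

$$\frac1N-e^Tv^*=\frac{m!}{N(N+1)\cdots(N+m)}=:m\varepsilon>0.\tag{8}$$

In the variables $(\xi,\omega,v)\in\mathbb R\times\mathbb R\times\mathbb R^m$, define the polytopes

$$\begin{aligned}
Q_0&=\{-1\le\xi\le1,\ \ \omega=-1,\ \ e^Tv=1-\xi,\ \ v\in[-1,1]^m\},\\
Q_i&=\{-1\le\xi\le\tfrac12,\ \ \omega=k_i-i\xi,\ \ v_i=\xi,\ \ v\in[-2,1]^m\}\qquad(i\in[1,m]).
\end{aligned}$$

The problem is to minimize $v$ subject to

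$$(\xi,\omega,v)\in Q_0\cup\dots\cup Q_m,\qquad N\xi=z+\omega,\qquad z\in\{0,1,\dots,N\}.$$

To put it in the form $(\mathcal P)$, confine $(\xi,\omega,v)$ to an integer box containing all the $Q_i$, and introduce binary variables $\zeta_0,\dots,\zeta_m$ with sum one. Write the inequalities of $Q_i$ with integer coefficients and relax each by $L(1-\zeta_i)$, where the integer $L$ is large enough to make them redundant on the box when $\zeta_i=0$. This encoding depends only on $m$.

In the resulting matrix, $N$ occurs only in the column of $\xi$. All subdeterminants are therefore at most $K_mN$ in absolute value, with $K_m$ depending only on $m$. Say that a feasible point has *type* $i$ if $\zeta_i=1$. Then

$$e^Tv=\frac{N+1-z}{N}>e^Tv^*\quad\text{for type }0,\qquad v_i=\frac{z+k_i}{N+i}\ge v_i^*\quad\text{for type }i\ge1.\tag{9}$$

By (9), no feasible point has $v<v^*$. There is a point of type 1 with $z=0$ and $v=v^*$, so $v^*\in CE_w$.

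Also by (9), a point of type 0 has $v_i>v_i^*$ for some $i$. It is strictly dominated by the point of type $i$ with $z=0$ whose $i$th criterion is $v_i^*$ and whose other criteria equal $-2$. Hence every weakly efficient point has some type $i\ge1$, and so satisfies

$$z=(N+i)\xi-k_i\le\frac{N+m}2+2^m\le\frac{3N}4.$$

Let $y$ be the point of type 0 with $z=N$, $\xi=1-1/N$, and $v=v^*+\varepsilon e$. It is feasible by (8), and

$$\operatorname{dist}(y\mid E_w)\ge\frac N4,\qquad \operatorname{dist}(Cy\mid CE_w)\le\varepsilon\le\frac{(m-1)!}{N^{m+1}}.$$

Taking $N=\lfloor\Delta/K_m\rfloor$ and using (1) proves (b). ∎

*Note.* We do not claim that the factor $3p\,m^{m/2+3}$ is optimal. The integrality of $b$ in Theorem 2.5(c) is needed. For $0<\varepsilon<\frac12$, minimize $t$ subject to $t\ge|z-\frac12+\varepsilon|$ and $z\in\mathbb Z$. The point $(z,t)=(1,\frac12+\varepsilon)$ has gap $2\varepsilon$ and lies at distance 1 from the solution.

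Our last example shows that the hypothesis of Theorem 2.4 cannot be dropped when $p=2$, even if $A$ is the identity. For irrational $\alpha>0$, consider

$$(\mathcal Q)\qquad\begin{array}{ll}\min&(z_1+\alpha z_2+\xi,\ \ -z_1-\alpha z_2)\\ \text{s.t.}& z\in\mathbb Z_+^2,\quad \xi\ge0.\end{array}$$

Recall that $\alpha$ is *badly approximable* if $q|q\alpha-h|$ is bounded away from zero over all integers $h$ and $q\ge1$. Equivalently, its continued fraction has bounded partial quotients. These numbers include the quadratic irrationals and form a set of measure zero [10].

**PROPOSITION 2.7.** *For either of the two functions, the weakly efficient set of $(\mathcal Q)$ is a set of weak sharp minima if and only if $\alpha$ is badly approximable.*

*Proof.* List $W=\mathbb Z_++\alpha\mathbb Z_+$ as $w_0<w_1<\cdots$, and put $\delta_k=w_{k+1}-w_k\le1$. Each $w_k$ determines $z$, so we denote feasible points by $(w_k,\xi)$. Then

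$$g(w_k,\xi)=\max_j\ \min\{w_k+\xi-w_j,\ w_j-w_k\},\tag{10}$$

and $(w_k,\xi)\in E_w$ exactly when $\xi\le\delta_k$.

Let $\alpha$ be badly approximable. We first show that $\delta_k(1+w_k)$ lies between two positive constants. The lower bound holds because $\delta_k=|q\alpha-h|$ for integers $h,q$ with $|q|\le(w_k+1)/\alpha$.

For the upper bound, let $q$ be the largest denominator of a convergent of $\alpha$ with $q\le1+w_k/\alpha$. As the partial quotients are bounded, $q$ is at least a fixed positive multiple of $1+w_k$. Modulo 1, the numbers $j\alpha$ with $0\le j<q$ lie within $1/q$ of the $q$ distinct multiples of $1/q$. So $(w_k,w_k+3/q]$ contains a number $i+j\alpha$ with $i\in\mathbb Z$ and $0\le j<q$. Since $j\alpha\le w_k$, this number belongs to $W$, and $\delta_k\le3/q$.

Consequently, there is a $K$ with $\delta_{k+1}\le K\delta_k$ for all $k$. Let $y=(w_k,\xi)$ with $\xi>\delta_k$, so that $\operatorname{dist}(y\mid E_w)\le\xi-\delta_k$. If $\xi\le2\delta_k$, taking $j=k+1$ in (10) gives $g(y)\ge\xi-\delta_k$. Otherwise, let $j>k$ be the largest index with $w_j\le w_k+\xi/2$. Then

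$$\xi/2<w_j-w_k+\delta_j\le(1+K)(w_j-w_k)\le(1+K)g(y).$$

Thus $2(1+K)$ is a constant for $g$, and hence for both functions.

Now let $\alpha$ not be badly approximable. There are coprime positive integers $h,q$ with $q\to\infty$ such that $\eta=|q\alpha-h|$ satisfies $q\eta\to0$. For large $q$, an element $z_1+\alpha z_2\le h+1$ of $W$ has $z_2<2q$, and so lies within $2\eta$ of $(z_1q+z_2h)/q$. This fraction equals $h$ only for $z=(h,0)$ and $z=(0,q)$. Hence $h$ and $q\alpha$ are, in some order, consecutive elements $w_k,w_{k+1}$ of $W$, with

$$\delta_k=\eta,\qquad\delta_{k+1}\ge1/q-3\eta.$$

Take $y=(w_k,\delta_k+\delta_{k+1})$. Other slices are at distance at least 1, so $\operatorname{dist}(y\mid E_w)=\delta_{k+1}$. Comparison with $(w_{k+1},\delta_{k+1})\in E_w$ gives

$$g(y)\le\operatorname{dist}(Cy\mid CE_w)\le\delta_k.$$

Since $\delta_{k+1}/\delta_k\ge1/(q\eta)-3\to\infty$, neither function admits a constant. ∎

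Condition (R) fails for $(\mathcal Q)$ at every irrational $\alpha$, as one sees by taking the constraint $\xi\ge0$ and both criteria. It is therefore sufficient for weak sharp minima but not necessary.
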